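# A Dichotomy for Lifting Priorities in Assumption-Based Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies the ways of lifting a preorder on assumptions to a comparison between the premises of an attack and its target. We consider finite frameworks with both direct and reverse defeat, and all liftings that depend only on the order pattern and ignore duplicated premises. If a lifting is *pointwise*, i.e. only registers how single premises compare with the target, both kinds of defeat can be expressed by annotating the rules with linearly many labels. Every other lifting needs $2^{\Omega(n^{1/3})}$ labels in the worst case, for $n$ assumptions. If it is also definable with finitely many variables, for instance in first-order or fixed-point logic, deciding defeat is NP-hard. It follows that, on non-empty sets of premises, ABA⁺ uses the only weakest-link lifting in this class that needs just polynomially many labels.

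## 1 Introduction

Our goal is to determine which ways of handling priorities in assumption-based argumentation (ABA) [5] can be carried out efficiently. Priorities compare single assumptions, whereas an attack rests on a set of them. One therefore needs a *lifting*, which says when a set $\Delta$ is weaker than an assumption $A$. An attack from $\Delta$ on $A$ is reversed if $\Delta$ is weaker, and succeeds directly otherwise.

ABA⁺ [7] fixes one lifting. Heyninck, Pardo and Straßer [10] made the lifting a parameter, proposed two further ones, and studied how priorities can be moved into the object language. For direct defeat they attach labels to sentences and translate rule by rule. For reverse defeat they add exponentially many conjunctive assumptions, and they leave a translation at the level of rules for future work. This raises a general question. Which liftings, among all that one might propose, allow both kinds of defeat to be computed or expressed at polynomial cost?

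We answer it for the liftings that depend only on the order pattern of $\Delta$ and $A$ and ignore duplicated premises. These include every lifting given by an equality-free first-order sentence about that pattern, and so the three of [10]. The answer is that a lifting must disregard the priorities *among* the premises. The lower bounds use partial orders, and they show that at least one of the two kinds of defeat is hard.

**Outline of the paper:** Section 2 fixes the setting. Section 3 reduces the study of liftings to properties of 0/1 matrices. Section 4 translates the pointwise liftings. Sections 5 and 6 contain the two main results, an unconditional lower bound for all other liftings and NP-hardness for the definable ones. Section 7 derives the dichotomy and a characterization of ABA⁺. For frameworks with $n$ assumptions, the results are as follows:

| Lifting | Labels needed | Deciding defeat | Deciding admissibility (flat or not) |
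|---|---|---|---|
| pointwise | at most $16n$ | in P | in coNP |
| not pointwise | $2^{\Omega(n^{1/3})}$ | NP-hard, if definable | NP-hard, if definable |

## 2 Assumption-Based Argumentation

We use the frameworks of [10], restricted to the finite case.

**Definition 1 (Framework).** A *framework* is a tuple $\mathtt{ABF}=(\mathcal L,\mathcal R,Ab,\overline{\phantom A},\mathbb V,\le,\upsilon)$, where:

- $\mathcal L$ is a finite set of sentences and $Ab\subseteq\mathcal L$ is the set of assumptions;
- $\mathcal R$ is a finite set of rules $p_1,\dots,p_m\to p$ over $\mathcal L$, with $m\ge0$;
- $\overline A\subseteq\mathcal L$ is the set of contraries of $A\in Ab$;
- $\le$ is a preorder on the finite set $\mathbb V$ of values, and $\upsilon:Ab\to\mathbb V$.

The framework is *flat* if no rule has an assumption as its conclusion. Its *vocabulary* consists of all components except $\mathcal R$. We write $B\prec C$ if $\upsilon(B)\le\upsilon(C)$ and $\upsilon(C)\not\le\upsilon(B)$.

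Let $Cn_{\mathcal R}(\Delta)$ be the closure of $\Delta$ under the rules. A set $\Delta\subseteq Ab$ is *closed* if $Cn_{\mathcal R}(\Delta)\cap Ab=\Delta$.

**Definition 2 (Deduction).** A *deduction* of $p$ is a finite tree of sentences with root $p$, in which each node is either an assumption without children or the conclusion of a rule whose premises are its children. Its *support* is the set of all assumptions at its nodes. We write $\Delta\vdash p$ if some deduction of $p$ has support exactly $\Delta$.

**Definition 3 (Profile).** The *profile* of $\Delta$ relative to $A$ is the strict order $(\Delta,\prec)$, in which each $B$ is coloured $\downarrow$, $\approx$, $\parallel$ or $\uparrow$ according to whether $\upsilon(B)$ is strictly below, equivalent to, incomparable with, or strictly above $\upsilon(A)$. Two distinct elements are *twins* if they have the same colour, the same predecessors and the same successors.

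**Definition 4 (Lifting).** A *lifting* assigns a *verdict* $0$ or $1$ to every profile, such that

1. isomorphic profiles receive the same verdict, and
2. deleting one of two twins does not change the verdict.

We write $\Delta<A$ if the profile of $\Delta$ relative to $A$ has verdict $1$.

Condition 2 says that splitting a premise into two unranked premises of the same standing makes no difference. It is a weak form of the independence of clones in voting theory [18]. Every equality-free first-order sentence about $\prec$ and the colours satisfies both conditions.

**Example 1.** The liftings of [10] give verdict $1$ in the following cases:

- $<^{\min}_\exists$, the lifting of ABA⁺: some element has colour $\downarrow$;
- $<^{\min}_\forall$: every minimal element has colour $\downarrow$;
- $<^{\overline{\min}}_\forall$: every element has colour $\downarrow$ or is strictly above all minimal elements.

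**Definition 5 (Defeat, admissibility).** For $\varepsilon\in\{0,1\}$, a set $\Delta$ has an *$\varepsilon$-attack* on $A$ if there are $\Delta'\subseteq\Delta$ and $p\in\overline A$ such that $\Delta'\vdash p$ and the profile of $\Delta'$ relative to $A$ has verdict $\varepsilon$.

If $\Delta$ has a $0$-attack on $A$, then $\Delta$ *directly defeats* $A$. If it has a $1$-attack, then $A$ *reverse defeats* $\Delta$. We say that $\Delta$ *defeats* $\Theta$ if $\Delta$ directly defeats a member of $\Theta$, or a member of $\Delta$ reverse defeats $\Theta$.

A set is *admissible* if it is closed, does not defeat itself, and defeats every closed set that defeats it.

This is the system $\mathrm{ABA}^{\mathtt r}$ of [10], with closed defeaters. In a framework *without priorities*, every attack counts as a $0$-attack.

The translations of direct defeat in [10, Section 4] propagate labels along the rules. The next definition allows arbitrary labels and asks for both kinds of defeat.

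**Definition 6 (Annotation).** Fix a lifting and a vocabulary. Given a finite set $\Lambda$ of *labels*, introduce a *copy* $p^\ell$ of each sentence $p$ for each $\ell\in\Lambda$. An *annotation* consists of:

- a set of *seed* rules of the form $B\to B^\ell$, with $B\in Ab$;
- for each possible rule $r=(p_1,\dots,p_m\to p)$ with $p\notin Ab$, a finite set $\tau(r)$ of rules. Their premises are copies of the $p_i$ or auxiliary sentences private to $r$. Their conclusions are copies of $p$ or such auxiliary sentences;
- for each $A\in Ab$, two sets $\Sigma^0_A,\Sigma^1_A$ of copies of contraries of $A$.

Let $\tau(\mathcal R)$ consist of the seeds and all $\tau(r)$ with $r\in\mathcal R$. We require, for every flat $\mathcal R$, every $\Delta\cup\{A\}\subseteq Ab$ and both $\varepsilon$:
$$\Delta\text{ has an }\varepsilon\text{-attack on }A\quad\text{iff}\quad Cn_{\tau(\mathcal R)}(\Delta)\cap\Sigma^\varepsilon_A\neq\emptyset .$$

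There is no bound on the size of $\tau(r)$ or on the time needed to find it. A rule in $\tau(r)$ may use several copies of the same premise.

## 3 Some considerations on liftings

### 3.1 Pointwise and definable liftings

**Definition 7 (Pointwise).** A lifting is *pointwise* if its verdict depends only on the set of colours that occur in the profile.

The lifting $<^{\min}_\exists$ is pointwise. The other two in Example 1 are not. If $B$ has colour $\downarrow$ and $C$ has colour $\parallel$, they give $\{B,C\}$ verdict $1$ exactly when $B\prec C$.

For finite relational structures, write $\mathfrak A\equiv^q\mathfrak B$ if there is a non-empty family of partial isomorphisms, each with at most $q$ pairs, with two properties. The family is closed under restriction. Each member with fewer than $q$ pairs can be extended, within the family, to cover any given element of either structure. This is equivalence in the $q$-pebble game.

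**Definition 8 (Definable).** A lifting, or any other property of structures, is *definable* if it is invariant under $\equiv^q$ for some $q$.

Every property expressible in first-order logic, least fixed-point logic or finite-variable infinitary logic is definable in this sense [15, Ch. 11]. We use only the following immediate fact. Let two structures be disjoint unions of copies of the same components. If each component occurs equally often in both, or at least $q$ times in both, then they are $\equiv^q$.

### 3.2 From liftings to matrices

A *matrix* is a finite 0/1 matrix, possibly without rows or without columns. Rows and columns are called *lines*, and $M[X]$ is the submatrix on a set $X$ of lines. We write $\mathbf 0_n$ and $\mathbf 1_n$ for the two constant $n\times n$ matrices.

A *matrix property* is a $\{0,1\}$-valued function of matrices that is invariant under permuting rows, permuting columns and duplicating a line. As a structure, a matrix consists of its lines, predicates for rows and columns, and the relation "the entry is 1".

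**Lemma 1.** *Suppose a lifting is not pointwise. Then there are a finite set $K$ and, for each matrix $M$, a profile $S[M]$ on $K$ together with the lines of $M$, such that:*

1. *the restriction of $S[M]$ to $K\cup X$ is $S[M[X]]$;*
2. *the verdict $Q(M)$ of $S[M]$ is a matrix property, and $Q(\mathbf 0_1)\ne Q(\mathbf 1_1)$;*
3. *$Q$ is definable if the lifting is.*

*A vocabulary realizing $S[M]$ can be computed from $M$ in polynomial time.*

*Proof.* Call an ordered pair of elements *forced* if its colours are $(\downarrow,\approx)$, $(\downarrow,\uparrow)$ or $(\approx,\uparrow)$. Call it *free* if its colours are $(\downarrow,\downarrow)$, $(\downarrow,\parallel)$, $(\parallel,\parallel)$, $(\parallel,\uparrow)$ or $(\uparrow,\uparrow)$.

A coloured strict order is a profile iff it contains all forced pairs and otherwise only free pairs. Necessity follows from transitivity. For sufficiency, give a new target $A$ and all $\approx$-elements one common value, and every other element a value of its own. Order the values as the given order and the colours dictate.

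A *cover pair* is a pair $x\prec y$ with nothing strictly in between. Deleting any set of cover pairs from a strict order leaves a strict order. If $x\prec z\prec y$ and $(x,y)$ is free, then $(x,z)$ is free. Hence a profile that contains a free pair contains a free cover pair.

By deleting free cover pairs one at a time, we can thus reduce any profile to one with forced pairs only. There, all elements of the same colour are twins, so the verdict depends only on the set of colours. Since the lifting is not pointwise, some deletion changes the verdict. Fix such a profile $S$ and free cover pair $u\prec w$, and put $K=S\setminus\{u,w\}$.

To form $S[M]$, replace $u$ by one twin for each row and $w$ by one twin for each column. All row–column pairs are now free cover pairs. Delete those whose entry is $0$. The result is a profile, and (1) holds.

Equal rows, and equal columns, give twins. So $Q$ is a matrix property. Moreover $S[\mathbf 1_1]$ is $S$, and $S[\mathbf 0_1]$ is $S$ without the pair $(u,w)$. This gives (2). Finally, $M\equiv^qM'$ implies $S[M]\equiv^qS[M']$, by extending partial isomorphisms with the identity on $K$. ∎

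**Example 2.** For the two universal liftings of Example 1, take rows of colour $\downarrow$, columns of colour $\parallel$, and $K=\emptyset$. Let $M$ have at least one row. Under $<^{\min}_\forall$, $Q(M)=1$ iff every column contains a 1. Under $<^{\overline{\min}}_\forall$, $Q(M)=1$ iff all entries are 1.

## 4 Translating pointwise liftings

For a pointwise lifting, it is enough to propagate sets of colours.

**Theorem 1.** *Fix a pointwise lifting.*

1. *Every vocabulary has an annotation with $16|Ab|$ labels, for which $\tau(\mathcal R)$ is computable in polynomial time.*
2. *Defeat is decidable in polynomial time and admissibility is in coNP, in flat and non-flat frameworks.*
3. *From a framework and a set $\Delta$, one can compute in polynomial time a possibly non-flat framework without priorities and a set $\Delta^+$, such that $\Delta$ is admissible iff $\Delta^+$ is.*

*Proof.* The labels are the pairs $(A,T)$, where $A\in Ab$ and $T$ is a set of colours. Let $c_A(B)$ be the colour of $B$ relative to $A$. The seeds are $B\to B^{A,\{c_A(B)\}}$. For $r=(p_1,\dots,p_m\to p)$, let $\tau(r)$ contain, for all $A,T,T'$ and $1\le j\le m$,
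$$\to r_0^{A,\emptyset},\qquad r_{j-1}^{A,T},\,p_j^{A,T'}\to r_j^{A,T\cup T'},\qquad r_m^{A,T}\to p^{A,T}.$$
To cover non-flat frameworks, replace the last rule by $r_m^{A,T},p\to p^{A,T\cup\{c_A(p)\}}$ when $p\in Ab$.

By induction on deductions in each direction, $p^{A,T}\in Cn_{\tau(\mathcal R)}(\Delta)$ iff some $\Delta'\subseteq\Delta$ with $\Delta'\vdash p$ has colour set $T$ relative to $A$. Let $\Sigma_A^\varepsilon$ consist of the $p^{A,T}$ such that $p\in\overline A$ and $T$ has verdict $\varepsilon$. This proves (1), and shows that defeat is in P. Inadmissibility is then witnessed by non-closure, self-defeat or a closed defeater that is not defeated. This proves (2).

For (3), add an assumption $A^*$ for each $A\in Ab$. Take the rules $\mathcal R\cup\tau(\mathcal R)$ together with $p\to A^*$ for all $p\in\Sigma^1_A$. Give $A$ the contraries $\Sigma^0_A$, and give $A^*$ the contrary $A$. Put
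$$\Delta^+=\Delta\cup\{A^*: A\text{ reverse defeats }\Delta\}.$$
Then $\Delta^+$ is closed iff $\Delta$ is. For closed $\Delta$ and $\Theta$, the set $\Delta^+$ defeats $\Theta^+$ iff $\Delta$ defeats $\Theta$. Every closed set $\Gamma$ of the new framework contains the closed set $(\Gamma\cap Ab)^+$ and defeats the same sets as it does. Hence only defeaters of the form $\Theta^+$ matter, and (3) follows. ∎

## 5 Annotating the other liftings

We first show that labels give rise to rectangle covers. We then show that such covers must be large.

Let $U$ be a finite set and $f:\wp(U)\to\{0,1\}$. A *rectangle* is a product $\mathcal X\times\mathcal Y$ with $\mathcal X,\mathcal Y\subseteq\wp(U)$. Let $\operatorname{cov}(f)$ be the least $N$ such that, for both $\varepsilon$, the set $\{(X,Y):f(X\cup Y)=\varepsilon\}$ is a union of at most $N$ rectangles. Logarithms are to base 2.

**Lemma 2.** *Let $S$ be a profile and $U\subseteq S$. For $X\subseteq U$, let $f(X)$ be the verdict of the restriction of $S$ to $(S\setminus U)\cup X$. There is a vocabulary with $|S|+1$ assumptions and two further sentences, every annotation of which has at least $\operatorname{cov}(f)$ labels.*

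*Proof.* Take $Ab=S\cup\{A\}$, with values realizing $S$ relative to $A$. Add sentences $p$ and $c$, with $\overline A=\{c\}$. For $X,Y\subseteq U$, consider the rules
$$r_X:\ (S\setminus U)\cup X\to p,\qquad\qquad s_Y:\ Y\cup\{p\}\to c .$$
Fix an annotation, and take $S$ as the set of available assumptions. Let $\lambda(X)$ be the set of labels $\ell$ such that $p^\ell$ is derivable using the seeds and $\tau(r_X)$.

Consider a rule set $\{r_X:X\in\mathcal X\}\cup\{s_Y\}$. Its deductions of $c$ have the verdicts $f(X\cup Y)$, for $X\in\mathcal X$. In its translation, the derivable copies of $p$ are those with labels in $\bigcup_{X\in\mathcal X}\lambda(X)$. For fixed $Y$, the derivable copies of $c$ are a monotone function of this set of labels.

Fix $\varepsilon$ and put
$$\mu(Y)=\bigcup\{\lambda(X):f(X\cup Y)\ne\varepsilon\}.$$
Taking $\mathcal X=\{X:f(X\cup Y)\ne\varepsilon\}$ shows that the labels in $\mu(Y)$, together with $\tau(s_Y)$, yield no member of $\Sigma_A^\varepsilon$. So if $\lambda(X)\subseteq\mu(Y)$, the translation of $\{r_X,s_Y\}$ yields none either, and $f(X\cup Y)\ne\varepsilon$. The converse holds by the definition of $\mu$. Therefore
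$$f(X\cup Y)=\varepsilon\quad\text{iff}\quad\lambda(X)\not\subseteq\mu(Y).$$
The required rectangles are $\{X:\ell\in\lambda(X)\}\times\{Y:\ell\notin\mu(Y)\}$, one for each label $\ell$. ∎

We use the following result of Kaibel and Weltge [11]. *If a family of rectangles covers all pairs of disjoint subsets of $\{1,\dots,k\}$ and contains no pair $(J,J')$ with $|J\cap J'|=1$, then it has at least $(3/2)^k$ members.* The next lemma is a known way of applying bounds of this kind; see [12].

**Lemma 3.** *If $Z_1,\dots,Z_k\subseteq U$ are pairwise disjoint and $f(U\setminus Z_i)\ne f(U)$ for all $i$, then $\operatorname{cov}(f)\ge(3/2)^k$.*

*Proof.* Put $X_J=U\setminus\bigcup_{i\in J}Z_i$. Then $X_J\cup X_{J'}=X_{J\cap J'}$. So $f(X_J\cup X_{J'})$ equals $f(U)$ when $J\cap J'=\emptyset$, and differs from it when $|J\cap J'|=1$. Apply the cited result to the rectangles for the value $f(U)$. ∎

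**Lemma 4.** *Let $Q$ be a $\{0,1\}$-valued function of matrices, invariant under permuting rows and permuting columns, with $Q(\mathbf 0_n)\ne Q(\mathbf 1_n)$. Then there is an $n\times n$ matrix $M$ such that the function $f(X)=Q(M[X])$ satisfies*
$$\operatorname{cov}(f)\ge 2^{(n/2)^{1/3}-1}.$$

*Proof.* Index both rows and columns by $\mathbb Z_n$, and let $U$ be the set of these $2n$ lines. For $0\le m\le n$, let $M_m$ have entry 1 at $(i,j)$ iff $j-i\in\{0,\dots,m-1\}$ modulo $n$. Since $M_0=\mathbf 0_n$ and $M_n=\mathbf 1_n$, there is an $m$ with $Q(M_m)\ne Q(M_{m+1})$.

These two matrices differ only at the entries $(i,i+m)$. A *transversal* is a set of lines that contains, for each $i$, exactly one of row $i$ and column $i+m$. The two matrices have the same submatrix on each transversal. Let $\varepsilon$ be a value that $Q$ takes on at least half of the $2^n$ transversals. Let $M$ be the one of $M_m,M_{m+1}$ with $Q(M)\ne\varepsilon$, and put $N=\operatorname{cov}(f)$.

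Choose $Z\subseteq U$ of least size with $f(U\setminus Z)=\varepsilon$, and let $d=|Z|$. Since $f(U)\ne\varepsilon$, we have $d\ge1$.

*Step 1: $d\le\log(2N)$.* Let $\pi_j$ be the probability that $f$ takes the value $\varepsilon$ on the union of $2^j$ independent uniform transversals. Then $\pi_0\ge1/2$.

Fix a cover for the value $\varepsilon$ by at most $N$ rectangles. Assign each $X$ with $f(X)=\varepsilon$ to a rectangle containing $(X,X)$. If $X$ and $X'$ are assigned to the same rectangle, then $f(X\cup X')=\varepsilon$. Apply this to two independent unions of $2^j$ transversals. By Cauchy–Schwarz, $\pi_{j+1}\ge\pi_j^2/N$. By induction,
$$\pi_j\ge N(2N)^{-2^j}.$$

On the other hand, a uniform transversal avoids a given set of at least $d$ lines with probability at most $2^{-d}$. Every set with value $\varepsilon$ omits at least $d$ lines. A union bound over the omitted set gives
$$\pi_j\le4^n\,2^{-d\,2^j}.$$
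Take $2^j$-th roots in the two estimates and let $j\to\infty$. This gives $2^d\le2N$.

*Step 2: $\log N\ge n/(2d^2)$.* Shifting all row and column indices by the same amount preserves $M$, and hence preserves $f$. So every translate $Z+s$ satisfies $f(U\setminus(Z+s))=\varepsilon$. A given translate meets $Z+s$ for at most $d^2$ values of $s$. Greedily, we obtain $k\ge n/d^2$ pairwise disjoint translates. By Lemma 3, $\log N\ge k\log(3/2)\ge n/(2d^2)$.

Together the two steps give $(\log 2N)^3\ge d^2\log N\ge n/2$. ∎

**Theorem 2.** *For every lifting that is not pointwise there is a constant $k$ with the following property. For every $n\ge1$ there is a vocabulary with $2n+k$ assumptions and two further sentences, every annotation of which has at least $2^{(n/2)^{1/3}-1}$ labels.*

*Proof.* Take $K$ and $Q$ from Lemma 1. By invariance under duplication, $Q(\mathbf 0_n)\ne Q(\mathbf 1_n)$. Take $M$ from Lemma 4, and apply Lemma 2 to $S[M]$ with $U$ the set of lines. Here $k=|K|+1$. ∎

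Condition 2 of Definition 4 cannot simply be dropped. The comparison "at least two premises have colour $\downarrow$" is not pointwise. Yet it needs only quadratically many labels, which record for each target no such premise, exactly one named premise, or several.

However, such exceptions disappear once every premise is duplicated often enough. Let $S^{(n)}$ be the profile obtained from $S$ by replacing each element with $n$ twins.

**Theorem 3.** *Suppose verdicts are assigned subject only to Condition 1 of Definition 4, and that the vocabularies with $m$ assumptions have annotations with $2^{o(m^{1/3})}$ labels. Then there is a pointwise lifting that agrees with these verdicts on $S^{(n)}$, for every profile $S$ and all $n$ sufficiently large in terms of $S$.*

*Proof.* Lemmas 2–4 do not use Condition 2. Fix $S$. All profiles in this proof have $O(n)$ elements.

Suppose $S'$ arises from $S$ by deleting a free cover pair. Then $S^{(n)}$ and $S'^{(n)}$ arise by inserting $\mathbf 1_n$ and $\mathbf 0_n$ into the same context, as in Lemma 1. By Lemmas 2 and 4, they have the same verdict for large $n$. Repeating this finitely often, we may assume that $S$ has forced pairs only.

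Next, suppose that deleting one of at least $n$ mutual twins changes a verdict. By symmetry, deleting any one of them does. Lemmas 2 and 3 then force $(3/2)^n$ labels, which is impossible for large $n$.

Let $O_n$ be the profile with forced pairs only and $n$ elements of each colour that occurs in $S$. It follows that, for large $n$, the profiles $S^{(n)}$, $O_n$ and $O_{n+1}$ have the same verdict. The eventual verdict of $O_n$ depends only on the set of colours, and so defines a pointwise lifting. ∎

## 6 Deciding defeat for definable liftings

Theorem 2 concerns translations of a particular form. For definable liftings we now obtain lower bounds for arbitrary algorithms and translations.

### 6.1 Hard matrix properties

A *selection instance* consists of a matrix $M$, a non-empty set $W_0$ of lines, and non-empty lists of *options*. Each option is a set of lines and carries a propositional literal. A *selection* picks one option from each list. Its *value* is $Q(M[W])$, where $W$ is the union of $W_0$ and the chosen options.

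**Definition 9 (Hard property).** A matrix property $Q$ is *$\varepsilon$-hard* if a polynomial-time algorithm turns each CNF formula $\varphi$ without empty clauses into a selection instance such that:

- the literals carried by any selection of value $\varepsilon$ are consistent, and include a literal from each clause;
- for each model of $\varphi$, some selection of value $\varepsilon$ carries only literals true in that model.

In particular, a selection of value $\varepsilon$ exists iff $\varphi$ is satisfiable.

**Lemma 5.** *Every definable matrix property $Q$ with $Q(\mathbf 0_1)\ne Q(\mathbf 1_1)$ is $0$-hard or $1$-hard.*

*Proof.* Let $Q$ be invariant under $\equiv^q$, with $q\ge1$, and suppose it is neither 0-hard nor 1-hard. We construct a matrix $G$ with
$$Q(\mathbf 0_1)=Q(G)=Q(1-G)=Q(\mathbf 1_1),$$
where $1-G$ is the entrywise complement. This is a contradiction.

We use the following observation twice. If $g:\mathbb N\to\{0,1\}$ is eventually constant and $g(0)\ne g(1)$, then there is a $j$ with $g(m)\neq g(j)$ for all $m>j$. Call it the *last change* of $g$.

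*Step 1: if $M$ has a zero row and a zero column, then $Q(M)=Q(\mathbf 0_1)$.*

Let $M^{\oplus m}$ be the block-diagonal matrix with $m$ copies of $M$, plus one extra zero row and one extra zero column. Put $g(m)=Q(M^{\oplus m})$. Then $g(0)=Q(\mathbf 0_1)$, and $g(1)=Q(M)$ by invariance under duplication. Also, $g$ is constant for $m\ge q$.

Suppose $g(0)\ne g(1)$, and let $j$ be the last change. Given $\varphi$ with variables $v_1,\dots,v_r$, take the matrix $M^{\oplus(r+j)}$. Let $W_0$ consist of the two extra lines and the last $j$ copies. For each clause, form a list with one option for each of its literals. The option for $v_i$ consists of the rows of copy $i$, and the option for $\neg v_i$ consists of its columns.

A copy of which only the rows, or only the columns, are selected contributes zero lines. These duplicate the extra lines. So a selection has value $g(j+m)$, where $m$ is the number of variables selected with both signs. This equals $g(j)$ iff the selected literals are consistent. Thus $Q$ is $g(j)$-hard, contrary to assumption.

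*Step 2: a sparse matrix that is equivalent to its complement.*

Write $[q]=\{1,\dots,q\}$. Let
$$P=\{0\}\cup([q]\times[q]\times\{1,2\})$$
be a set of *positions*, and put $t=|P|$ and $h=qt$. Let $I$ be a set of at least $2h$ *indices*, disjoint from $P$. A *word* is a function $x:P\to I\cup P$ with $x(0)\in I$. Let $\operatorname{ind}(x)$ be the set of indices occurring in $x$. It has at most $t$ elements.

Say that $x$ *accepts* $y$ if $y(0)\in\operatorname{ind}(x)$ and there is an $a\in[q]$ such that, for all $b\in[q]$,
$$x(a,b,1)\in P\quad\text{and}\quad y\big(x(a,b,1)\big)=x(a,b,2).$$
The matrix $G_I$ has one row and one column for each word. An entry is 1 iff one of its two words accepts the other. In particular, *an entry is $0$ whenever its words have no index in common*.

We claim that $G_I$ has the following extension property. Take at most $q$ lines, and let $x_1,\dots,x_s$ be the distinct rows among them. Then for any $T\subseteq\{1,\dots,s\}$ there is a column $y$, different from the given lines, whose entry in row $x_a$ is 1 iff $a\in T$.

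Choose an index $\gamma$ occurring in none of the given lines. For $a\in T$ and $b\in[q]$, choose a position $\rho_{ab}$ as follows. If $b\le s$ and $b\ne a$, it is a position at which $x_a$ and $x_b$ differ. Otherwise $\rho_{ab}=0$. Set
$$y(a,b,1)=\rho_{ab},\qquad y(a,b,2)=x_a(\rho_{ab})\qquad(a\in T,\ b\in[q]),$$
and give $y$ the value $\gamma$ at all other positions, including $0$.

As $y(0)=\gamma$, the column $y$ is new and no $x_a$ accepts it. For $a\in T$, the word $y$ accepts $x_a$; note that $y(a,a,2)=x_a(0)$. Now let $b\le s$ with $b\notin T$. For $x_b$, the test $(a,b)$ fails for every $a$: by the choice of $\rho_{ab}$ if $a\in T$, and because $\gamma\notin P$ otherwise. So $y$ does not accept $x_b$. This proves the claim.

The same holds with rows and columns exchanged, and both statements also hold for $1-G_I$. Hence the partial isomorphisms with at most $q$ pairs witness $G_I\equiv^q1-G_I$. Therefore $Q(G_I)=Q(1-G_I)$.

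*Step 3: $Q(G_I)=Q(\mathbf 0_1)$.*

We delete lines in stages until Step 1 applies. For $0\le k,l\le t$, a *$(k,l)$-layering* consists of a partition $I=C_0\sqcup D_0$ and two chains
$$C_0\supseteq\dots\supseteq C_k,\qquad D_0\supseteq\dots\supseteq D_l .$$
Its *layers* are $C_k$, $D_l$ and the successive differences in the chains. We require each layer to have at least $h$ elements. The *matrix of the layering* is the submatrix of $G_I$ on

- the columns $y$ with $|\operatorname{ind}(y)\cap C_i|\le t-i$ for all $i\le k$, and
- the rows $x$ with $|\operatorname{ind}(x)\cap D_i|\le t-i$ for all $i\le l$.

Regard a layering as a structure on $I$ with a predicate for each layer. A partial isomorphism between two such structures acts on the words whose indices lie in its domain. It preserves their equality, acceptance, and the two conditions above. Since $q$ lines involve at most $h$ indices, $\equiv^h$-equivalent structures have $\equiv^q$-equivalent matrices.

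It follows that $Q$ has the same value $e_{k,l}$ on the matrices of all $(k,l)$-layerings. For $k=l=0$ nothing is deleted, so $e_{0,0}=Q(G_I)$.

For $k=l=t$, no remaining column has an index in $C_t$. A row whose word is constant, with value in $C_t$, is retained and is therefore a zero row. Symmetrically, there is a zero column. By Step 1, $e_{t,t}=Q(\mathbf 0_1)$.

It remains to prove $e_{k,l}=e_{k+1,l}$ for $k<t$. The argument for increasing $l$ is symmetric.

Take a $(k,l)$-layering in which all layers except $C_k$ have size $h$. Mark disjoint $h$-element sets $F_1,\dots,F_m\subseteq C_k$, leaving at least $h$ elements of $C_k$ unmarked. Let $Z_i$ be the set of columns of its matrix that have exactly $t-k$ indices in $F_i$. Every such column has at most $t-k$ indices in $C_k$, and $t-k\ge1$. So the sets $Z_i$ are pairwise disjoint.

Let $g(m)$ be the value of $Q$ after deleting $Z_1,\dots,Z_m$. Add to the structure on $I$ the relation of lying in the same marked set. Partial isomorphisms then also preserve whether a column is deleted. So the argument above shows that $g(m)$ does not depend on the number of unmarked elements, and that $g$ is constant for $m\ge h$.

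We have $g(0)=e_{k,l}$. We also have $g(1)=e_{k+1,l}$, since deleting $Z_1$ gives the matrix of the layering with $C_{k+1}=F_1$.

Suppose these values differ, and let $j$ be the last change of $g$. Given $\varphi$ with $r$ clauses, let $C_k$ consist of sets $F_1,\dots,F_{r+j}$ and $h$ further indices. Let $M$ be the matrix of this $(k,l)$-layering. It has at most $2(|I|+t)^t$ lines, which is polynomial in $r$. Let $W_0$ contain all its lines outside $Z_1\cup\dots\cup Z_{r+j}$.

For each variable, form a list with one option for each of its two literals. The option for a literal is the union of those $Z_i$, $i\le r$, for which clause $i$ contains that literal. A selection is now a truth assignment. If it falsifies $m$ clauses, it omits exactly $j+m$ of the sets $Z_i$, and so has value $g(j+m)$. This equals $g(j)$ iff the assignment is a model. Thus $Q$ is $g(j)$-hard, contrary to assumption. This completes Step 3.

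*Step 4.* The property $Q'(M)=Q(1-M)$ is also a matrix property invariant under $\equiv^q$. It is neither 0-hard nor 1-hard, since complementing the matrix of an instance transfers hardness from $Q'$ to $Q$. Steps 1 and 3 applied to $Q'$ give
$$Q(1-G_I)=Q'(G_I)=Q'(\mathbf 0_1)=Q(\mathbf 1_1).$$
With Steps 2 and 3 for $Q$, this is the announced contradiction. ∎

### 6.2 From matrices to frameworks

For the last part of the next theorem we use a result of Alon and Boppana [1]. *For a suitable $k=k(m)\le m$, monotone circuits that decide whether a graph on $m$ vertices has a $k$-clique have size $2^{\Omega((m/\log m)^{1/3})}$.*

**Theorem 4.** *For every definable lifting that is not pointwise there is an $\varepsilon\in\{0,1\}$ such that:*

1. *It is NP-hard to decide whether $\Delta$ has an $\varepsilon$-attack on $A$, and also whether $\Delta$ defeats $\Theta$. Both hold for flat frameworks.*
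2. *It is NP-hard to decide whether a given set is admissible. If $\varepsilon=0$, this holds for flat frameworks.*
3. *There are flat frameworks of size polynomial in $m$, each with an assumption $A$, with the following property. Let $\mathcal R'$ be any rule set and $\Sigma$ any set of sentences, over any larger language. Suppose that, for all $\Delta\subseteq Ab$, the set $Cn_{\mathcal R'}(\Delta)$ meets $\Sigma$ iff $\Delta$ has an $\varepsilon$-attack on $A$. Then $\mathcal R'$ has size $2^{\Omega((m/\log m)^{1/3})}$.*

*Proof.* Take $K$ and $Q$ from Lemma 1. By Lemma 5, $Q$ is $\varepsilon$-hard for some $\varepsilon$. Given $\varphi$, compute its selection instance, with matrix $M$ and $s$ lists.

Let $\Gamma$ consist of $K$ and the lines of $M$. Take $Ab=\Gamma\cup\{A\}$, with values realizing $S[M]$ relative to $A$. Put $\overline A=\{c\}$, and give the other assumptions no contraries. The rules are
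$$W\to p_i\quad\text{for each option }W\text{ in list }i,\qquad\qquad K\cup W_0\cup\{p_1,\dots,p_s\}\to c .$$
The deductions of $c$ correspond to the selections, and the verdict of a deduction is the value of its selection. In particular there is at least one deduction of $c$. Fix $z\in W_0$. It belongs to the support of each of them.

(1) The set $\Gamma$ has an $\varepsilon$-attack on $A$ iff $\varphi$ is satisfiable. Moreover, $\Gamma$ defeats $\{A\}$ iff it has a 0-attack on $A$, and $\{A\}$ defeats $\Gamma$ iff $\Gamma$ has a 1-attack on $A$.

(2) Let $\varepsilon=0$. The set $\Gamma$ is closed and does not defeat itself, and all its defeaters contain $A$. If it has a 0-attack on $A$, it defeats them all. Otherwise it has a 1-attack, so $\{A\}$ defeats it and is not defeated in return. Thus $\Gamma$ is admissible iff $\varphi$ is satisfiable.

Let $\varepsilon=1$. Add the rules $z\to B$ for all $B\in\Gamma\setminus\{z\}$. The supports of deductions of $c$ do not change, because they all contain $z$ already. The set $\{A\}$ is closed and does not defeat itself. Each of its closed defeaters contains $z$, and hence contains $\Gamma$.

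If $\Gamma$ has a 1-attack on $A$, then $\{A\}$ defeats all these sets. Otherwise $\Gamma$ has a 0-attack, and is a closed defeater that $\{A\}$ does not defeat. Thus $\{A\}$ is admissible iff $\varphi$ is satisfiable.

(3) Take a variable $v_{uw}$ for each possible edge of a graph on $m$ vertices, and variables $y_{iu}$ for $i\le k$ and $u\le m$. Let $\varphi$ have the clauses
$$\bigvee_u y_{iu},\qquad \neg y_{iu}\vee\neg y_{ju},\qquad\neg y_{iu}\vee\neg y_{jw}\vee v_{uw}\qquad(i\ne j,\ u\ne w).$$
A graph $H$ has a $k$-clique iff $\varphi$ has a model in which $v_e$ is false for all non-edges $e$ of $H$.

In the flat framework for $\varphi$, add for each possible edge $e$ an assumption $B_e$ with the same value as $z$. Add $B_e$ as a premise to each rule whose option carries the positive literal $v_e$. Since $B_e$ is a twin of $z$, the verdicts are unchanged. By Definition 9, the set $\Gamma\cup\{B_e:e\in H\}$ has an $\varepsilon$-attack on $A$ iff $H$ has a $k$-clique.

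A rule set of size $L$ reaches its closure in at most $L$ rounds. So $\mathcal R'$ yields a monotone circuit for the clique problem of size $O(L^2+m^2)$. The cited bound applies. ∎

## 7 ABA⁺ as the feasible weakest-link lifting

**Definition 10 (Weakest link).** A lifting is a *weakest-link lifting* if, for non-empty $\Delta$:

- $\Delta<A$ only if $B\prec A$ for some $B\in\Delta$;
- $\Delta<A$ whenever some $B\in\Delta$ is strictly below $A$ and strictly below all other members of $\Delta$.

All three liftings in Example 1 satisfy these conditions.

**Theorem 5 (Dichotomy).** *Fix a lifting.*

1. *All vocabularies have annotations with polynomially many labels iff the lifting is pointwise.*
2. *If the lifting is definable and $\mathrm P\ne\mathrm{NP}$, defeat is decidable in polynomial time iff the lifting is pointwise.*
3. *If the lifting is definable and $\mathrm{NP}\ne\mathrm{coNP}$, a polynomial-time translation as in Theorem 1(3), for all flat and non-flat frameworks, exists iff the lifting is pointwise.*
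4. *A weakest-link lifting is pointwise iff it agrees with the lifting $<^{\min}_\exists$ of ABA⁺ on all non-empty sets.*

*Proof.* Parts (1) and (2) follow from Theorems 1, 2 and 4(1). Part (3) follows from Theorems 1(3) and 4(2), since admissibility without priorities is in coNP.

For (4), take a pointwise weakest-link lifting. A non-empty colour set without $\downarrow$ has verdict 0, by the first condition. Any colour set containing $\downarrow$ is realized by a profile with one element of each of its colours, in which the $\downarrow$-element is below all others. So it has verdict 1, by the second condition. The converse is immediate. ∎

Theorem 5 is about the two kinds of defeat together. There is also a dichotomy for direct defeat alone, the system $\mathrm{ABA}^{\mathtt d}$ of [10], provided that further premises never make a set stronger.

**Theorem 6.** *Fix a lifting, definable or not, such that $\Delta<A$ and $\Delta\subseteq\Delta'$ imply $\Delta'<A$. Direct defeat is in P if the lifting is pointwise, and is NP-hard for flat frameworks otherwise.*

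*Proof.* The first case is covered by the proof of Theorem 1. In the second, the property $Q$ of Lemma 1 is non-decreasing under adding lines. After complementing matrices if necessary, $Q(\mathbf 0_1)=0$ and $Q(\mathbf 1_1)=1$. So every matrix containing a 1 has value 1.

Apply the construction in Step 1 of Lemma 5 to $M=\mathbf 1_1$. We have $g(0)=0$ and $g(m)=1$ for all $m\ge1$, so the last change is $0$ and $Q$ is 0-hard. Conclude as in Theorem 4(1). ∎

## 8 Related Work

The closest work is [10], from which we take the frameworks, the lifting as a parameter, and the idea of carrying priorities on labelled sentences. Arieli and Heyninck [2] study rationality properties of aggregation functions over partially ordered preferences. Chang [6] studies first-order definable liftings in dynamic preference logic. We know of no earlier complexity classification that ranges over a whole class of liftings in ABA.

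**On the relation to results for ABA⁺.** Lehtonen, Wallner and Järvisalo [13] proved that, in flat ABA⁺, defeat is decidable in polynomial time and verifying admissibility is coNP-complete. Theorem 1 extends these upper bounds to all pointwise liftings. The main new content of the present paper is the converse, in Theorems 2–4. Dimopoulos et al. [8] represent ABA⁺ by attacks between sets, and Berthold, Rapberger and Ulbricht [3] study which sets of extensions it can realize. These works keep the lifting fixed.

**On the relation to ASPIC⁺.** Preferences in ASPIC⁺ [16] compare a set with a set. There, Lemma 5 leaves no tractable case among comparisons of the kind studied here.

Let $\Delta\lhd\Theta$ depend only on the strict order on $\Delta\cup\Theta$, coloured by membership in the two sets. Suppose it is definable, ignores twins, and satisfies $\{B\}\lhd\{C\}$ iff $B\prec C$, for distinct $B,C$. Place a row of $M$ below a column iff their entry is 1, and let $Q(M)$ say that the set of rows is $\lhd$ the set of columns. Then $Q(\mathbf 0_1)\ne Q(\mathbf 1_1)$, so Lemma 5 applies.

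Satisfiability remains NP-hard when each clause has literals of one sign only [9]. For such formulas, each list in the proof of Lemma 5 involves only rows or only columns. Use the row lists and the rows of $W_0$ to derive a sentence $p$, and the remaining lists and lines to derive $p'$. For one of the two verdicts, it is then NP-hard to decide whether some deduction of $p$ and some deduction of $p'$ have supports with that verdict.

**On the proof techniques.** The form of the result is reminiscent of the theorem of Lewis and Yannakakis on hereditary graph properties [14], although our matrix properties need not be hereditary. Lemma 3 rests on [11, 12]. Packing translates of a small set, as in Lemma 4, is familiar from the block sensitivity of transitive functions [17]. Step 2 of Lemma 5 is an explicit structure with extension properties, in the spirit of [4]. What the proof needs in addition is that an entry 1 always comes with a shared index, since this makes the deletions in Step 3 possible.

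## 9 Conclusion

We classified the liftings that depend only on the order pattern and ignore duplicated premises. Direct and reverse defeat can both be expressed with polynomially many labels exactly when the lifting is pointwise. For definable liftings, and unless P = NP, the same line separates polynomial-time defeat from NP-hard defeat. We close with three comments.

(1) Among weakest-link liftings, the choice made in ABA⁺ is forced by feasibility. Any refinement that is sensitive to the priorities among the premises incurs the lower bound of Theorem 2.

(2) The lower bounds range over arbitrary finite preorders. They do not exclude efficient treatments of restricted orders. When reverse defeat is the hard side, our hardness result for admissibility also uses non-flat frameworks.

(3) We have not classified direct defeat alone beyond Theorem 6. It also remains open whether the exponent $1/3$ in Theorem 2 can be raised to $1$.
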